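\documentclass{article}
\usepackage{latexsym}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{stmaryrd}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newenvironment{proof}{\par\noindent {\em Proof.}\ }{\hfill$\Box$\par\medskip}

\newcommand{\OPT}{\ensuremath{\mathbin{\mathsf{OPT}}}}
\newcommand{\Dom}[1]{\mathsf{dom}(#1)}
\newcommand{\vars}[1]{\mathsf{vars}(#1)}
\newcommand{\Sem}[2]{\llbracket #2 \rrbracket_{#1}}
\newcommand{\twoexp}{\textup{\textsc{2ExpTime}}}
\newcommand{\iri}[1]{\mathit{#1}}
\newcommand{\Elem}{\mathsf{Elem}}
\newcommand{\Read}{\mathsf{Read}}
\newcommand{\Write}{\mathsf{Write}}
\newcommand{\Rules}{\mathcal R}
\newcommand{\topic}[1]{\par\smallskip\noindent\textbf{#1}~~}

\begin{document}

\title{Subsumption of Weakly Well-Designed SPARQL Patterns is Undecidable with Two OPTs:\\ A Trichotomy by Shape}
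\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

SPARQL is the standard language for querying RDF graphs. Its $\mathsf{OPTIONAL}$ operator, written $\OPT$ below, extends an answer when the data allow it and keeps the answer unchanged otherwise. This paper is about \emph{patterns} built from basic graph patterns by $\OPT$ alone, without filters, union or projection, and evaluated over finite graphs.

Evaluation of such patterns is \textsc{PSpace}-complete~\cite{PAG09,SML10}. It drops to \textsc{coNP} for the \emph{well-designed} patterns of P\'erez et al.~\cite{PAG09}, and stays there for the \emph{weakly well-designed} patterns of Kaminski and Kostylev~\cite{KK16,KK18}, which cover many more practical queries. Both fragments are defined by conditions on what we call the \emph{shape} of a pattern: the nesting of its $\OPT$ operators, together with the variables that its basic patterns share.

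The two fragments differ sharply with respect to \emph{subsumption}, the question whether every answer to a pattern $P$ extends to an answer to a pattern $P'$. Letelier et al.~\cite{LPPS13} proved that this problem is $\Pi_2^p$-complete for well-designed patterns. For weakly well-designed patterns, containment and equivalence are $\Pi_2^p$-complete~\cite{KK18}, but Kaminski and Kostylev~\cite{KK19} showed that subsumption is undecidable. Their reduction uses a fixed $P$, while the number of $\OPT$ operators in $P'$ grows with the encoded tiling instance. It therefore does not settle the problem for a bounded number of operators, for a fixed $P'$, or for any single shape. We know of no later work that does.

We determine the complexity of subsumption of weakly well-designed patterns for every shape of $P'$. It depends on one number, the \emph{rank} of the shape. Roughly, the rank is the largest number of already bound variables that an optional part can read while it competes with a later part for an unbound variable. Subsumption is $\Pi_2^p$-complete for each shape of rank~0, \twoexp-complete for each shape of rank~1, and undecidable for each shape of higher rank. In the last case $P'$ can be fixed and $P$ can be taken to be a basic pattern. In particular, subsumption by one fixed pattern $(B_0 \OPT B_1) \OPT B_2$ with three shared variables is undecidable, and neither the number of operators nor the number of shared variables can be lowered. The doubly exponential algorithm also applies at higher ranks, provided that $P'$ satisfies a guardedness condition on its triples.

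From~\cite{KK19} we take the idea of letting an optional part capture a variable that a later part would otherwise bind as required. The rest of our main reduction uses existential rules in place of tilings. It is known that many rules can be merged into one, both for Datalog~\cite{GP03} and for existential rules~\cite{BLMS11}. We need a merged rule whose body passes only one or two variables to its head, and passes them from independent parts of the body. We also rely on a lower bound of Baget et al.~\cite{BMRT11} and on the guarded negation fragment of first-order logic~\cite{BCS15}, which was applied to query containment in~\cite{BCO12}.

\section{SPARQL Patterns}

Syntax and semantics are as in~\cite{PAG09,KK19}, and the tree view of patterns goes back to~\cite{LPPS13,KK16}.

\topic{RDF Graphs}
Fix a countably infinite set $\mathbf I$ of \emph{IRIs}. A \emph{graph} is a finite subset of $\mathbf I^3$. The middle component of a triple is its \emph{predicate}. We abbreviate $(t,p,t')$ by $p(t,t')$, and $(t,p,t)$ by $p(t)$.

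\topic{SPARQL Syntax}
Fix also an infinite set $\mathbf X=\{?x,?y,\ldots\}$ of \emph{variables}, none of which is an IRI. A \emph{basic pattern} is a finite subset of $(\mathbf I\cup\mathbf X)^3$, and \emph{patterns} are built from basic patterns with the binary operator $\OPT$. The set of variables of $P$ is $\vars P$. Call the variables in $\vars{P_2}\setminus\vars{P_1}$ \emph{new} in $P_1\OPT P_2$. A pattern is \emph{well-designed} if no variable that is new in an occurrence of a subpattern appears outside that occurrence. It is \emph{weakly well-designed} if no such variable appears to the left of that occurrence. (The positions to the right are called \emph{dominated} in~\cite{KK19}.) Both properties pass to subpatterns.

The \emph{nodes} of $P$ are its occurrences of basic patterns, ordered by $<$ from left to right. Every pattern has a unique form $(\cdots(B\OPT P_1)\cdots)\OPT P_d$ with $B$ basic and $d\ge0$. We arrange its nodes in a tree with root $B$, whose children are the roots of $P_1,\ldots,P_d$. For a node $n$, let $B_n$ be its basic pattern and $P_n$ the subpattern formed by $n$ and its descendants; for a pattern $P'$ we write $B'_n$ and $P'_n$. A node $m$ is \emph{beyond} $n$ if $m>n$ and $m$ is not in $P_n$. A \emph{subtree} is a set $T$ of nodes that contains the root and is closed under parents. We write $\vars T$ for the variables in its nodes, and $T_{<n}$ for $\{m\in T\mid m<n\}$.

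Weakly well-designed patterns have the following property.
\begin{itemize}
\item[(W)] A variable that occurs in $P_n$ and in a node $m<n$ occurs in $B_n$.
\end{itemize}
Indeed, any variable of $P_n$ outside $B_n$ is new in some subpattern of $P_n$.

\topic{SPARQL Semantics}
A \emph{mapping} is a finite partial function $\mu$ from $\mathbf X$ to $\mathbf I$, with domain $\Dom\mu$. Mappings are \emph{compatible} if they agree wherever both are defined, and $\mu\sqsubseteq\mu'$ means that $\mu'$ extends $\mu$. A \emph{match} of a basic pattern $B$ in a graph $G$ is a mapping $\mu$ with domain $\vars B$ and $\mu(B)\subseteq G$. The set $\Sem GP$ of \emph{answers} is defined by induction. The answers to a basic pattern are its matches. The answers to $P_1\OPT P_2$ are the unions $\mu_1\cup\mu_2$ of compatible $\mu_1\in\Sem G{P_1}$ and $\mu_2\in\Sem G{P_2}$, together with those $\mu_1\in\Sem G{P_1}$ that are compatible with no member of $\Sem G{P_2}$. An immediate induction gives the following.
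\begin{itemize}
\item[(R)] Every answer extends a match of the root, and every match of the root extends to an answer.
\end{itemize}
We say that $P$ is \emph{subsumed} by $P'$, and write $P\sqsubseteq P'$, if over every graph every answer to $P$ extends to an answer to $P'$.

\topic{Shapes and Rank}
A variable of a pattern is \emph{shared} if it occurs in at least two nodes. The \emph{shape} of the pattern is its ordered tree, with each node labelled by the set of shared variables that occur in it.

Let $n$ be a node other than the root, and let $U$ be a subtree that contains the parent of $n$ and has only nodes smaller than $n$. The pair $(U,n)$ is \emph{critical} if some variable in $\vars{P_n}\setminus\vars U$ occurs in a node beyond $n$. Its \emph{interface} is $\vars{B_n}\cap\vars U$. The \emph{rank} of a pattern is the largest size of the interface of a critical pair, or 0 if no pair is critical. Rank and (weak) well-designedness depend only on the shape.

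Well-designed patterns have rank 0, since in them a variable of $P_n$ that occurs beyond $n$ also occurs in the parent of $n$. A pattern $(B_0\OPT B_1)\OPT B_2$ with basic $B_i$ is always weakly well-designed; if it is not well-designed, then its rank is $|\vars{B_0}\cap\vars{B_1}|$. For fixed $k$, one can test in polynomial time whether the rank is at least $k$. This is because shrinking $U$ preserves criticality, so it suffices to try the subtrees generated by the parent of $n$ and $k$ further nodes.

Finally, a pattern is \emph{guarded} if, for each critical pair $(U,n)$ with at least two interface variables, some triple in a node of $U$ contains the whole interface. All patterns of rank at most 1 are guarded.

\section{Pattern Subsumption}

\begin{theorem}\label{th:main}
Let $S$ be the shape of a weakly well-designed pattern. Deciding $P\sqsubseteq P'$, given a weakly well-designed pattern $P$ and a pattern $P'$ of shape $S$, is
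\begin{enumerate}[noitemsep,topsep=2pt]
\item $\Pi_2^p$-complete if $S$ has rank $0$;
\item \twoexp-complete if $S$ has rank $1$;
\item undecidable, and in fact $\Pi^0_1$-complete, if $S$ has rank at least $2$.
\end{enumerate}
The lower bounds in cases 2 and 3 hold for basic $P$ with one variable. In case 3 the bound holds for a suitable fixed $P'$, and also for a suitable fixed $P$. The upper bounds are uniform in the shape: for weakly well-designed $P$ and $P'$, the problem is in $\Pi_2^p$ when $P'$ has rank $0$, and in \twoexp{} when $P'$ is guarded.
\end{theorem}

By uniformity, the theorem classifies every restriction on the shape of $P'$, according to the ranks that the restriction permits. The smallest undecidable case is the following.

\begin{corollary}\label{cor:two}
There is a weakly well-designed pattern $P'=(B_0\OPT B_1)\OPT B_2$, with basic $B_i$ and three shared variables, for which $P\sqsubseteq P'$ is undecidable on basic patterns $P$ with one variable. Subsumption of weakly well-designed patterns is decidable if the right-hand pattern has at most one $\OPT$ or at most two shared variables.
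\end{corollary}

\begin{proof}
The labels $\{?x_1,?x_2\}$, $\{?x_1,?x_2,?y\}$ and $\{?y\}$ give a shape of rank 2. A pattern with at most one $\OPT$ has rank 0. A critical pair involves a shared variable outside its interface, so two shared variables give rank at most 1.
\end{proof}

The rest of the paper proves Theorem~\ref{th:main}. We describe answers by runs, derive the upper bounds, and then give the reductions.

\topic{Runs}
A \emph{candidate} of $P$ over $G$ is a pair $(T,\nu)$, where $T$ is a subtree, $\Dom\nu=\vars T$, and $\nu(B_m)\subseteq G$ for all $m\in T$. A node $n\notin T$ whose parent is in $T$ is a \emph{border node}. It is \emph{blocked} if no match of $B_n$ in $G$ is compatible with the restriction of $\nu$ to $\vars{T_{<n}}$. The candidate is a \emph{run} if all its border nodes are blocked. It is a \emph{weak run} if every border node $n$ with $(T_{<n},n)$ critical is blocked.

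Part (a) of the next lemma is a version of the characterisation of answers in~\cite{KK16}, also used in~\cite{MS17}; we include a proof for completeness. Part (b) shows that only critical pairs matter for subsumption.

\begin{lemma}\label{lem:runs}
Let $P$ be weakly well-designed and let $G$ be a graph.
\begin{enumerate}[label=\textup{(\alph*)},noitemsep,topsep=2pt]
\item The answers to $P$ over $G$ are exactly the mappings of its runs.
\item The mapping of every weak run extends to an answer.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We use induction, the basic case being clear. Let $P=P_1\OPT P_2$ and let $r$ be the root of $P_2$. By (W), all variables common to $P_1$ and $P_2$ occur in $B_r$. So, by (R), an answer to $P_1$ is compatible with some answer to $P_2$ if and only if it is compatible with some match of $B_r$. The runs without $r$ therefore give exactly the answers to $P_1$ that are compatible with no answer to $P_2$.

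The candidates with $r$ are the unions of candidates $(T_1,\nu_1)$ of $P_1$ and $(T_2,\nu_2)$ of $P_2$ with compatible mappings. The border nodes of the union are those of $T_1$ and those of $T_2$. Each is blocked in the union if and only if it is blocked in its own candidate. For $T_1$ this holds because all nodes of $T_2$ come later. For $T_2$ it holds because all variables common to $P_1$ and $P_2$ are already bound at $r$. So the runs with $r$ give exactly the unions of compatible answers.

(b) Let $(T,\nu)$ be a weak run with a border node $n$ that is not blocked, and put $U=T_{<n}$. Some match of $B_n$ is compatible with $\nu$ on $\vars U$. By (R) and (a), it extends to the mapping of a run $(T^*,\nu^*)$ of $P_n$. A variable common to $P_n$ and $T$ occurs in $U$ or beyond $n$. Since $(U,n)$ is not critical, it occurs in $U$ in either case, and hence in $B_n$ by (W). Thus $\nu$ and $\nu^*$ are compatible, and $(T\cup T^*,\nu\cup\nu^*)$ is a candidate.

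Its border nodes in $P_n$ are blocked. Any other border node $m$ is a border node of $T$, and the part of the subtree before $m$ can only have grown. Such growth neither unblocks $m$ nor makes a non-critical pair critical. We have thus found a weak run with more nodes. Repeating the step ends in a run.
\end{proof}

\topic{Upper Bounds}
Subsumption is always in $\Pi^0_1$, as one can enumerate the graphs and evaluate both patterns on each. Call $(G,\mu)$ a \emph{witness} if $\mu\in\Sem GP$ has no extension in $\Sem G{P'}$. Permuting the IRIs that do not occur in $P$ or $P'$ preserves witnesses.

Suppose that $P'$ has rank 0. We show that the existence of a witness is in $\Sigma_2^p$. Guess a graph $G_0$ with no more triples than $P$ and $P'$ have together, a candidate $(T,\mu)$ of $P$ over $G_0$, a set $N$ of nodes of $P'$, and a match of $B'_n$ in $G_0$ for each $n\in N$. Then verify two \textsc{coNP} conditions:
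\begin{enumerate}[label=(\roman*),noitemsep,topsep=2pt]
\item $(T,\mu)$ is a run;
\item each candidate $(T',\nu)$ of $P'$ over $G_0$ with $\mu\sqsubseteq\nu$ has a border node $n\in N$ such that $(T'_{<n},n)$ is critical.
\end{enumerate}
The node in (ii) has a match and an empty interface, so it is not blocked. Hence, if both conditions hold, $(G_0,\mu)$ is a witness by Lemma~\ref{lem:runs}(a).

Conversely, take a witness $(G,\mu)$ and a run $(T,\mu)$ of $P$. Let $N$ consist of the nodes of $P'$ that have a match in $G$. Let $G_0\subseteq G$ consist of the sets $\mu(B_m)$ for $m\in T$ and the image of one match for each node in $N$. Blocked nodes remain blocked in a subgraph, so (i) holds. A candidate violating (ii) would be a weak run over $G$, because the nodes outside $N$ have no match in $G$. By Lemma~\ref{lem:runs}(b), $\mu$ would then extend to an answer to $P'$ over $G$. So (ii) holds as well.

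\smallskip
Suppose now that $P'$ is guarded. The \emph{guarded negation fragment} GNFO consists of the first-order formulas built from atoms and equalities, with constants allowed, by $\wedge$, $\vee$, $\exists$ and negations $\gamma\wedge\neg\varphi$, where $\gamma$ is an atom or equality containing all free variables of $\varphi$. In particular, any GNFO formula with at most one free variable may be negated.

\begin{fact}[B\'ar\'any, ten Cate and Segoufin~\cite{BCS15}]\label{f:gnfo}
Satisfiability of GNFO sentences is in \twoexp, and every satisfiable GNFO sentence has a finite model.
\end{fact}

(For the statement with constants, see~\cite[Theorem~2.2]{BBC18}.) We read triples as atoms of one ternary relation, and basic patterns as conjunctions. Let $C$ consist of the IRIs of $P$ and $P'$ and of $|\vars P|+2$ others, and fix $c\in C$. It suffices to look for witnesses whose mapping takes values in $C$. For each of the exponentially many pairs of a subtree $T$ of $P$ and a mapping $\mu\colon\vars T\to C$, form the conjunction of
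\begin{itemize}[noitemsep,topsep=2pt]
\item[--] $\neg(d=d')$ for all distinct $d,d'\in C$, and $\mu(B_m)$ for all $m\in T$;
\item[--] for each border node $n$ of $T$, the negated existential closure of $B_n$, in which the variables of $T_{<n}$ are first replaced according to $\mu$;
\item[--] $\neg\psi$, where $\psi$ says that some weak run $(T',\nu)$ of $P'$ has $\mu\sqsubseteq\nu$.
\end{itemize}
By Lemma~\ref{lem:runs}, a witness exists if and only if one of these sentences has a finite model. By Fact~\ref{f:gnfo}, it remains to write $\psi$ in GNFO in polynomial size.

If $\Dom\mu\not\subseteq\vars{P'}$, let $\psi$ be false. Otherwise $\psi$ existentially quantifies the variables of $P'$, which represent $\nu$, and a variable $f_m$ for each node $m$ of $P'$, which together represent $T'=\{m\mid f_m=c\}$. Any Boolean combination of the statements $f_m=c$ is in GNFO once its negations are pushed inwards. Such combinations, of polynomial size, express that $T'$ is a subtree, that a given variable is in $\vars{T'}$, that $n$ is a border node with $(T'_{<n},n)$ critical, and that this pair has a given interface. The body of $\psi$ requires that
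\begin{itemize}[noitemsep,topsep=2pt]
\item[--] $T'$ is a subtree, and for each node $m$ either $m\notin T'$ or $B'_m$ holds;
\item[--] $?x\in\vars{T'}$ and $?x=\mu(?x)$ for all $?x\in\Dom\mu$;
\item[--] whenever $n$ is a border node with $(T'_{<n},n)$ critical, the interface of this pair is one of the sets $Y\subseteq\vars{B'_n}$ with $|Y|\le3$, and $\gamma\wedge\neg\exists\bar z\,B'_n$ holds, where $\bar z$ lists $\vars{B'_n}\setminus Y$.
\end{itemize}
Here $\gamma$ is a trivial equality if $|Y|\le1$; otherwise we take the disjunction over all triples $\gamma$ of $P'$ that contain all variables of $Y$. Since $P'$ is guarded, interfaces of critical pairs have at most three variables. Moreover, for $|Y|\ge2$ some such triple $\gamma$ lies in a node of $T'$, and so is true anyway. The last item thus says exactly that $n$ is blocked. This proves the \twoexp{} bound.

\topic{Hardness for Every Shape}
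Hardness for $\Pi_2^p$ is known for well-designed patterns~\cite{LPPS13}; we check that it holds for any prescribed shape $S$. Consider $\forall X_1\ldots X_s\,\exists X_{s+1}\ldots X_t\,\chi$ with $\chi$ in 3CNF, and regard $0$ and $1$ as IRIs. Let $B$ consist of $\iri{ok}(0)$, the triples $\iri{val}_i(0,0)$ for $i\le s$, and the triples $p_{\kappa i}(d_{\kappa\alpha},\alpha(X_i))$ for every clause $\kappa$, every $X_i$ in $\kappa$ and every satisfying assignment $\alpha$ of the variables of $\kappa$. With variables not used in $S$, put
\begin{align*}
P&=(\cdots(B\OPT\{\iri{val}_1(?u_1,1)\})\cdots)\OPT\{\iri{val}_s(?u_s,1)\},\\
B'&=\{\iri{val}_i(?u_i,?v_i)\mid i\le s\}\cup\{p_{\kappa i}(?w_\kappa,?v_i)\mid X_i\text{ occurs in }\kappa\}.
\end{align*}
Obtain $P'$ from $S$ by giving each node the triples $\iri{ok}(?z)$ for all $?z$ in its label, and adding $B'$ to the root. By (R), $P\sqsubseteq P'$ if and only if $P\sqsubseteq B'$.

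Suppose that the formula is true and that $\mu$ is an answer to $P$. For $i\le s$ set $X_i=1$ exactly when $?u_i\in\Dom\mu$, and extend this to a satisfying assignment of $\chi$. Sending the unbound $?u_i$ to $0$, we obtain a match of $B'$ that extends $\mu$. Suppose instead that an assignment $\alpha$ of $X_1,\ldots,X_s$ has no satisfying extension. Over $B\cup\{\iri{val}_i(1,1)\mid\alpha(X_i)=1\}$, the answer to $P$ sends $?u_i$ to $1$ whenever $\alpha(X_i)=1$. A match of $B'$ extending it would send $?v_i$ to $\alpha(X_i)$ for all $i\le s$ and satisfy every clause, which is impossible. This completes case~1.

\topic{From One Rule to Patterns}
Fix distinct IRIs $\star$, $a$, $\iri{ok}$, $\iri{mark}$ and $\iri{link}$. For $k\ge1$, a \emph{$k$-system} consists of a graph $D$ and basic patterns $A_1,\ldots,A_k,H$, with distinguished variables $?x_1,\ldots,?x_k$, such that
\begin{itemize}[noitemsep,topsep=2pt]
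\item[--] all predicates are IRIs other than $\iri{link}$;
\item[--] the $A_l$ have pairwise disjoint sets of variables, $\iri{ok}(?x_l)\in A_l$, and $\vars{A_l}\cap\vars H\subseteq\{?x_l\}$;
\item[--] $D$ contains $\iri{mark}(\star)$ and $\iri{ok}(a)$, and sending all variables to $\star$ gives a match of each $A_l$ in $D$.
\end{itemize}
A graph $G$ is \emph{closed} if, for all matches $\nu_1,\ldots,\nu_k$ of $A_1,\ldots,A_k$ in $G$, some match of $H$ in $G$ is compatible with them. A \emph{solution} is a closed graph $G\supseteq D$ with $\iri{mark}(a)\notin G$. A system is thus a single rule $A_1\wedge\cdots\wedge A_k\to H$ with initial data and a forbidden triple. Its body is split because the interface variables of a critical pair may be bound in different nodes.

\begin{lemma}\label{lem:embed}
Let $S$ be the shape of a weakly well-designed pattern of rank at least $k\ge1$. From a $k$-system one can compute in polynomial time a basic pattern $P$ with one variable and a pattern $P'$ of shape $S$ such that $P\not\sqsubseteq P'$ if and only if the system has a solution. For fixed $S$, the pattern $P$ depends only on $D$, and $P'$ only on $A_1,\ldots,A_k,H$.
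\end{lemma}

\begin{proof}
Choose a critical pair $(U,n)$ of $S$ with distinct interface variables $?x_1,\ldots,?x_k$. Rename the variables of the system so that these are the distinguished ones and no others occur in $S$. Choose $?y\notin\vars U$ that occurs both in $n$ or a descendant of $n$, and beyond $n$. Let $n'$ be the first node among $n$ and its descendants whose label contains $?y$. Let $u_l$ be the first node of $U$ whose label contains $?x_l$. Put
$$
P=D\cup\{\iri{link}(\star,\star),\ \iri{link}(?y,a),\ \iri{ok}(?y)\}.
$$
To obtain $P'$, give each node of $S$ the triples $\iri{ok}(?z)$ for all $?z$ in its label, and then add
$$
\begin{array}{ll}
A_l & \text{to } u_l, \text{ for } l=1,\ldots,k,\\
H & \text{to } n,\\
\iri{link}(?y,?w),\ \iri{mark}(?w) & \text{to } n', \text{ where } ?w \text{ is fresh},\\
\iri{mark}(a) & \text{to each node } m<n \text{ outside } U.
\end{array}
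$$
The result has shape $S$, and so is weakly well-designed.

Let $G$ be a solution. The system does not use the predicate $\iri{link}$, so we may assume that the triples of $G$ with this predicate are exactly $\iri{link}(\star,\star)$ and $\iri{link}(a,a)$. Then $\{?y\mapsto a\}\in\Sem GP$. Take any run $(T,\nu)$ of $P'$ over $G$. Since $\iri{mark}(a)\notin G$, we have $T_{<n}\subseteq U$.

We claim that $T$ contains the subtree $V=U\cup\{m\mid n\le m\le n'\}$. If not, the first node $m$ of $V\setminus T$ is a border node, and $T_{<m}=V_{<m}$. Define a mapping on $\vars{B'_m}$ as follows. The variables of $V_{<m}$ keep their values under $\nu$. If $m=n$, then $\nu$ matches every $A_l$, and we use closedness to map the remaining variables of $H$. All other variables go to $\star$.

This mapping sends the triples $\iri{ok}(?z)$ with $?z$ shared into $G$, because $\iri{ok}$ holds of $\star$ and of the value of every shared variable bound by $\nu$. If $m=u_l$, then no variable of $A_l$ occurs in $V_{<m}$, so all of them go to $\star$ and $A_l$ is matched. Likewise, if $m=n'$, then $?y$ and $?w$ go to $\star$, and the two added triples are matched. So $m$ is not blocked, a contradiction.

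By the claim, $n'\in T$. Hence $G$ contains $\iri{link}(\nu(?y),\nu(?w))$ and $\iri{mark}(\nu(?w))$, which forces $\nu(?y)=\star$. No answer to $P'$ extends $\{?y\mapsto a\}$, and so $P\not\sqsubseteq P'$.

\smallskip
Conversely, let $(G,\{?y\mapsto b\})$ be a witness. Then $D\subseteq G$. Given matches $\nu_1,\ldots,\nu_k$ of $A_1,\ldots,A_k$ in $G$, let $\theta$ extend their union by sending $?y$ to $b$, $?w$ to $a$, and the remaining shared variables to $\star$. It maps the basic patterns of all nodes in $U$, and of all nodes beyond $n$, into $G$.

Suppose that $\iri{mark}(a)\in G$, and let the $\nu_l$ send everything to $\star$. Then $\theta$ maps all triples of $P'$ outside $H$ into $G$. If some match of $H$ is compatible with the $\nu_l$, then its union with $\theta$ gives a run containing all nodes. Otherwise the nodes outside $P'_n$, with the restriction of $\theta$, form a run: the only border node is $n$, and it is blocked because all $?x_l$ occur in $U$. As $?y$ occurs beyond $n$, either run sends $?y$ to $b$. This is impossible for a witness, so $\iri{mark}(a)\notin G$.

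Suppose finally that some $\nu_1,\ldots,\nu_k$ violate closedness. The nodes in $U$ and the nodes beyond $n$ form a subtree, because the parent of a node beyond $n$ is either beyond $n$ or a proper ancestor of $n$. With the restriction of $\theta$, this subtree is a candidate. The border node $n$ is blocked by the choice of the $\nu_l$, and all other border nodes contain $\iri{mark}(a)$. We again have a run that sends $?y$ to $b$, a contradiction. Therefore $G$ is a solution.
\end{proof}

\topic{From Many Rules to One}
We now use relational atoms of arbitrary positive arity, and identify conjunctions with sets of atoms. A \emph{$k$-split rule} is the universal closure of an implication
$$
\beta_1\wedge\cdots\wedge\beta_k\to\exists\bar z\,\eta .
$$
Here the $\beta_l$ are constant-free, possibly empty conjunctions with pairwise disjoint sets of variables, and $\bar z$ lists the variables of the conjunction $\eta$ that occur in none of them. Each $\beta_l$ shares at most one variable with $\eta$. We call this variable $x_l$; if there is none, then $x_l$ is a variable that does not occur in the rule. We say that $\beta_l$ \emph{holds at $e$} in a set $M$ of ground atoms if some assignment with $x_l\mapsto e$ maps $\beta_l$ into $M$.

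A \emph{$k$-instance} $(F,\Rules,Q)$ consists of a finite set $F$ of ground atoms, a finite set $\Rules$ of $k$-split rules, and a constant-free Boolean conjunctive query $Q$. A \emph{countermodel} is a finite set $M\supseteq F$ of ground atoms that satisfies $\Rules$ but not $Q$.

\begin{lemma}\label{lem:merge}
Let $k\ge1$. From a $k$-instance $(F,\Rules,Q)$ one can compute in polynomial time a $k$-system that has a solution if and only if the instance has a countermodel. The patterns $A_1,\ldots,A_k,H$ depend only on $\Rules$ and $Q$.
\end{lemma}

\begin{proof}
Number the rules from 1 to $s$, and write rule $j$ as $\beta_{j1}\wedge\cdots\wedge\beta_{jk}\to\exists\bar z_j\,\eta_j$. Add a trivially true rule 0, in which $\beta_{01}$ consists of the atoms of $Q$ and all other conjunctions are empty. We may assume that different rules have no variables in common besides $x_1,\ldots,x_k$. We regard relation names and constants as IRIs, and a variable $v$ as the SPARQL variable $?v$. All auxiliary IRIs are distinct from these and from each other.

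The idea is to give each element one \emph{port} for each rule. At a port for rule $j$, the merged body tests the body of rule $j$, while all other bodies are matched in $\star$. The merged head writes the heads of all rules. However, an atom written for rule $j$ can be read only if it was written at ports for rule $j$.

We use three kinds of sets of triples. First, $\Elem(t;w_0,\ldots,w_s)$ declares an element $t$ with ports $w_j$. It consists of $\iri{in}(t,\iri{real})$, $\iri{own}(t,t)$ and, for $0\le j\le s$,
$$
\iri{ok}(w_j),\quad \iri{own}(w_j,t),\quad \iri{tag}(w_j,c_j),\quad \iri{sel}_j(w_j,t),\quad \iri{sel}_i(w_j,\star)\ \text{ for all } i\ne j,
$$
where $c_0,\ldots,c_s$ and $\iri{real}$ are IRIs. Next, for an atom $\alpha=R(t_1,\ldots,t_r)$, put
\begin{align*}
\Write_j(\alpha;f;w_1,\ldots,w_k)={}&\{R(f),\iri{tag}(f,c_j)\}\cup\{\iri{by}_l(f,w_l)\mid l\le k\}\\
&\cup\{\iri{arg}_p(f,t_p)\mid p\le r\},\\[2pt]
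\Read(\alpha)={}&\{R(?f),\iri{tag}(?f,?c)\}\\
&\cup\{\iri{by}_l(?f,?u_l),\iri{tag}(?u_l,?c)\mid l\le k\}\\
&\cup\{\iri{arg}_p(?f,?v_p),\iri{own}(?v_p,t_p)\mid p\le r\},
\end{align*}
where $?f$, $?c$, $?u_l$ and $?v_p$ are fresh at each use of $\Read$.

The pattern $A_l$ consists of $\iri{ok}(?x_l)$ and one \emph{part} for each $j=0,\ldots,s$. Take fresh variables $?e_{jl}$ and $?g_{jl}$, and let $\beta'_{jl}$ be $\beta_{jl}$ with $?x_l$ replaced by $?e_{jl}$. Part $j$ consists of
$$
\begin{array}{ll}
\iri{sel}_j(?x_l,?e_{jl}),\\
\iri{in}(?v,?g_{jl}) & \text{for each } ?v\in\vars{\beta'_{jl}}\cup\{?e_{jl}\},\\
\Read(\alpha) & \text{for each } \alpha\in\beta'_{jl}.
\end{array}
$$
The pattern $H$ consists of $\iri{mark}(?x_1)$ and, for each $j$,
$$
\begin{array}{ll}
\Elem(?z;?w_0,\ldots,?w_s) & \text{for each } z \text{ in } \bar z_j,\\
\Write_j(\alpha;?f;?x_1,\ldots,?x_k) & \text{for each } \alpha\in\eta_j,
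\end{array}
$$
where the $?w_i$ and $?f$ are fresh each time.

To define $D$, let $E_0$ consist of the constants of $F$ and $\Rules$ and one further constant $o$. Give each $e\in E_0$ fresh ports $e^0,\ldots,e^s$, except that $o^0=a$. The graph $D$ consists of
$$
\begin{array}{ll}
(\star,p,\star) & \text{for each predicate } p \text{ of } A_1,\ldots,A_k,H,\\
\Elem(e;e^0,\ldots,e^s) & \text{for each } e\in E_0,\\
\Write_0(\alpha;f_\alpha;a,\ldots,a) & \text{for each } \alpha\in F, \text{ with a fresh IRI } f_\alpha.
\end{array}
$$
The $A_l$ contain IRIs only as predicates, so they are matched in $\star$, and we have a $k$-system.

\smallskip
Let $M$ be a countermodel. Let $E$ consist of $E_0$ and the constants of $M$, renamed apart from the auxiliary IRIs, and give the members of $E\setminus E_0$ fresh ports as well. Let $W_l$ consist of $\star$ and all ports $e^j$ such that $\beta_{jl}$ holds at $e$ in $M$. Since $Q$ fails in $M$, we have $a\notin W_1$. The graph $G$ contains $D$, the sets $\Elem(e;e^0,\ldots,e^s)$ for $e\in E$, and $\iri{mark}(w)$ for $w\in W_1$.

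Its remaining triples are added for each $\bar w\in W_1\times\cdots\times W_k$ and each $j$, using an assignment $\zeta$ of members of $E$ to $\bar z_j$. Call $(\bar w,j)$ \emph{proper} if $\bar w=(e_1^j,\ldots,e_k^j)$ for some $e_1,\ldots,e_k\in E$. In this case the whole body of rule $j$ holds in $M$ with $x_l\mapsto e_l$, because the $\beta_{jl}$ have disjoint sets of variables. We then choose $\zeta$ so that, together with $x_l\mapsto e_l$, it maps $\eta_j$ into $M$. For other pairs $\zeta$ is arbitrary. In both cases, for each $\alpha\in\eta_j$ we add $\Write_j(\alpha';f;\bar w)$, where $f$ is a fresh IRI and $\alpha'$ results from $\alpha$ by applying $\zeta$ and $x_l\mapsto w_l$.

By construction, $\iri{mark}(a)\notin G$, and for every $\bar w\in W_1\times\cdots\times W_k$ some match of $H$ is compatible with $?x_1\mapsto w_1,\ldots,?x_k\mapsto w_k$. So $G$ is a solution provided that every match of $A_l$ sends $?x_l$ into $W_l$.

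To prove this, we first show that if $\alpha$ is a ground atom over $E$ and $\Read(\alpha)$ has a match in $G$, then $\alpha\in M$. The value $f$ of $?f$ is not $\star$, since $\alpha$ has an argument and all triples starting at $\star$ end at $\star$. Hence $f$ was introduced by some $\Write_j$, and its only tag is $c_j$. Its $\iri{by}_l$-successors must also have tag $c_j$, so they are all ports for rule $j$. Thus $f$ was introduced for an atom of $F$ or for a proper pair. It has one $\iri{arg}_p$-successor for each position $p$, and the only $\iri{own}$-successor of $e\in E$, or of a port of $e$, is $e$. So $\alpha$ is that atom of $F$, or the image of an atom of $\eta_j$ under $\zeta$ and $x_l\mapsto e_l$. In both cases $\alpha\in M$.

Now take a match of $A_l$. Because of $\iri{ok}(?x_l)$, it sends $?x_l$ to $\star\in W_l$ or to a port $e^j$. In the second case it sends $?e_{jl}$ to $e$, hence $?g_{jl}$ to $\iri{real}$, and hence all variables of $\beta'_{jl}$ into $E$. By the previous paragraph $\beta_{jl}$ holds at $e$ in $M$, so $e^j\in W_l$.

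\smallskip
Conversely, let $G$ be a solution. Let $E$ be the set of IRIs $e$ for which $G$ contains some set $\Elem(e;e^0,\ldots,e^s)$. Fix such ports for each $e\in E$, using those from $D$ when $e\in E_0$. Let $M$ consist of the ground atoms $\alpha$ over $E$, with relation names from the instance, for which $\Read(\alpha)$ has a match in $G$. This set is finite. It contains $F$, because $D$ contains $\iri{tag}(a,c_0)$ and $\iri{own}(e,e)$ for all $e\in E_0$.

If $\beta_{jl}$ holds at $e\in E$ in $M$, then $A_l$ has a match with $?x_l\mapsto e^j$. Indeed, part $j$ is matched with $?e_{jl}\mapsto e$ and $?g_{jl}\mapsto\iri{real}$ by the definition of $M$. In every other part, all variables except $?x_l$ can be sent to $\star$.

Suppose that the body of rule $j$ holds in $M$ with $x_l\mapsto e_l$, where we take $e_l=o$ if $x_l$ does not occur. By closedness, some match of $H$ is compatible with $?x_l\mapsto e_l^j$ for all $l$. This match sends $\bar z_j$ into $E$. Its $\Write_j$ triples, together with $\iri{tag}(e_l^j,c_j)$, $\iri{own}(e_l^j,e_l)$ and $\iri{own}(e,e)$ for $e\in E$, show that the corresponding instance of each atom of $\eta_j$ is in $M$. So $M$ satisfies $\Rules$. If $Q$ held in $M$, the same argument for rule 0 would give $\iri{mark}(o^0)\in G$. Since $o^0=a$, this is impossible, and $M$ is a countermodel.
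\end{proof}

\topic{Rank One}
An existential rule $\beta\to\exists\bar z\,\eta$ is \emph{frontier-one} if its body and head have exactly one variable in common.

\begin{fact}[Baget, Mugnier, Rudolph and Thomazo~\cite{BMRT11}]\label{f:fr1}
Given a finite set $F$ of facts, a finite set $\Rules$ of frontier-one rules and a Boolean conjunctive query $Q$, it is \twoexp-hard to decide whether $F$ and $\Rules$ entail $Q$.
\end{fact}

Such an input can be turned into a 1-instance without affecting entailment. Replace any existential variables of $F$ by fresh constants, and give any nullary relation a dummy constant argument. Then replace each occurrence of a constant $c$ in a rule body or in $Q$ by a fresh variable $v$, add an atom $\iri{Is}_c(v)$ to the same conjunction, and add $\iri{Is}_c(c)$ to $F$.

The sentence $F\wedge\Rules\wedge\neg Q$ can be written in GNFO, since each rule takes the form $\neg\exists x(\exists\bar y\,\beta\wedge\neg\exists\bar z\,\eta)$. If it is satisfiable, it has a finite model by Fact~\ref{f:gnfo}. As $F$, $\Rules$ and $Q$ do not use equality, we can duplicate elements to make distinct constants denote distinct elements. So entailment fails if and only if there is a countermodel. By Lemmas~\ref{lem:merge} and~\ref{lem:embed} with $k=1$, entailment reduces in polynomial time to subsumption for any shape of rank at least 1. This completes case~2.

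\topic{Higher Ranks}
In a \emph{two-counter machine}, each non-halting state $q$ has one instruction. An \emph{increment} raises a specified counter and moves to a state $q'$. A \emph{decrement} lowers a specified counter and moves to $q'$ if that counter is positive, and moves to a state $q''$ otherwise. Machines with more counters are defined in the same way.

\begin{fact}[Minsky~\cite{Minsky67}]\label{f:minsky}
Some counter machine has a $\Sigma^0_1$-complete set of halting inputs. Every counter machine is simulated by a two-counter machine that represents counter values $r_1,r_2,r_3,\ldots$ by the pair $(2^{r_1}3^{r_2}5^{r_3}\cdots,0)$.
\end{fact}

Take a machine with a $\Sigma^0_1$-complete halting set, add a counter that is incremented after every step, and apply the simulation. The counters of the resulting two-counter machine stay bounded exactly when the simulated computation halts. Fix this machine and let $q_0$ be its initial state. The set of $m$ for which its computation from $(q_0,m,0)$ has bounded counters is then $\Sigma_1^0$-hard.

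Let $\Rules$ contain the rules
\begin{align}
\iri{Num}(x_1)\wedge\iri{Num}(x_2)&\to\exists z\,\iri{Pair}(z,x_1,x_2),\label{r:pair}\\
\iri{Pair}(x,u,v)\wedge\iri{Suc}(u,v)&\to L(x),\label{r:l1}\\
L(z)\wedge\iri{Pair}(z,u,v)\wedge\iri{Suc}(v,v')\wedge\iri{Pair}(x,u,v')&\to L(x).\label{r:l2}
\end{align}
For each state $q$ that increments the first counter, add
\begin{align}
C_q(z)\wedge\iri{Pair}(z,x,v)\to\exists u\,(\iri{Suc}(x,u)&\wedge\iri{Num}(u)),\label{r:grow}\\
C_q(z)\wedge\iri{Pair}(z,u,v)\wedge\iri{Suc}(u,u')\wedge\iri{Pair}(x,u',v)&\to C_{q'}(x).\label{r:inc}
\end{align}
For each state $q$ that decrements it, add
\begin{align}
C_q(z)\wedge\iri{Pair}(z,u,v)\wedge\iri{Suc}(u',u)\wedge\iri{Pair}(x,u',v)&\to C_{q'}(x),\label{r:dec}\\
C_q(x)\wedge\iri{Pair}(x,u,v)\wedge\iri{Zero}(u)&\to C_{q''}(x).\label{r:zero}
\end{align}
For the second counter, use the same rules with the last two arguments of each $\iri{Pair}$ atom exchanged. Rule~\eqref{r:pair} is 2-split, and so are all the others, with $x_1=x$ and $\beta_2$ empty. Let $Q$ be $\exists z\exists u\,(L(z)\wedge\iri{Pair}(z,u,u))$. Using numbers and pairs $\langle i,j\rangle$ as constants, let $F_m$ consist of
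$$
\begin{array}{l}
\iri{Zero}(0),\qquad \iri{Num}(i)\ \text{ for } 0\le i\le m,\qquad \iri{Suc}(i,i+1)\ \text{ for } 0\le i<m,\\[2pt]
\iri{Pair}(\langle m,0\rangle,m,0),\qquad C_{q_0}(\langle m,0\rangle).
\end{array}
$$
We claim that $(F_m,\Rules,Q)$ has a countermodel if and only if the computation from $(q_0,m,0)$ has bounded counters.

Suppose that $K$ is the largest counter value in this computation. Let $M$ consist of $\iri{Zero}(0)$, the atoms $\iri{Num}(i)$ and $\iri{Pair}(\langle i,j\rangle,i,j)$ for $i,j\le K$, the atoms $\iri{Suc}(i,i+1)$ for $i<K$, the atoms $L(\langle i,j\rangle)$ for $i<j\le K$, and $C_q(\langle i,j\rangle)$ for every configuration $(q,i,j)$ of the computation. Then $F_m\subseteq M$, rules \eqref{r:pair}--\eqref{r:l2} hold, and $Q$ fails. Rule~\eqref{r:grow} holds because no counter with value $K$ is incremented. Rules \eqref{r:inc}--\eqref{r:zero} hold because the successor of a configuration of the computation also belongs to it.

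Suppose now that the counters are unbounded, and let a finite $M\supseteq F_m$ satisfy $\Rules$. We follow the computation and build a sequence $e_0,e_1,\ldots$ with $\iri{Num}(e_i)$ and $\iri{Suc}(e_i,e_{i+1})$ in $M$, starting from $e_i=i$ for $i\le m$. We maintain that, for the current configuration $(q,i,j)$, both $e_i$ and $e_j$ are defined and $M$ contains $C_q(z)$ and $\iri{Pair}(z,e_i,e_j)$ for some $z$. Initially this holds by the definition of $F_m$. If the next step increments a counter past the last index defined so far, then rule~\eqref{r:grow} supplies a further member of the sequence. After an increment or a successful decrement, rule~\eqref{r:pair} supplies a pair for the new counter values, and rule~\eqref{r:inc} or~\eqref{r:dec} gives it the new state. A failed decrement is handled by rule~\eqref{r:zero}, since $\iri{Zero}(e_0)\in M$.

The sequence is infinite and $M$ is finite, so $e_i=e_j$ for some $i<j$. By rules \eqref{r:pair}--\eqref{r:l2} and induction on $h>i$, the set $M$ contains $L(z_h)$ and $\iri{Pair}(z_h,e_i,e_h)$ for some $z_h$. Taking $h=j$ shows that $Q$ holds in $M$. This proves the claim.

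Let $S$ have rank at least 2. Lemma~\ref{lem:merge} turns $(F_m,\Rules,Q)$ into a 2-system $(D_m,A_1,A_2,H)$ in which only $D_m$ depends on $m$. Lemma~\ref{lem:embed} then gives a single pattern $P'$ of shape $S$ and, for each $m$, a basic pattern with one variable that is subsumed by $P'$ exactly when the counters are unbounded. This proves $\Pi^0_1$-hardness for a fixed $P'$.

To fix $P$ instead, let $D^*\subseteq D_m$ consist of $\iri{ok}(a)$ and the triples $(\star,p,\star)$; it does not depend on $m$. Both $A_1$ and $A_2$ have matches in $D^*$, so every solution of the 2-system $(D^*,A_1,A_2,H\cup D_m)$ contains $D_m$. This system therefore has the same solutions as $(D_m,A_1,A_2,H)$. Applied to it, Lemma~\ref{lem:embed} gives a left-hand pattern that does not depend on $m$. This completes case~3 and the proof of Theorem~\ref{th:main}.\hfill$\Box$

\end{document}
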